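# Recovering Out-of-Sample Predictive Content from In-Sample Factor-Augmented Regressions with Linear Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**

Estimated factors are usually selected by their in-sample fit, although they are extracted from a panel that contains later values of the target. This paper shows how to recover, from that same sample and without a factor model, the covariance that an estimated factor has with the target's forecast error on new data. We assume that the benchmark forecast errors are independent, homoscedastic and sub-Gaussian, and that the panel is a short distributed lag of them plus an arbitrary independent component. Up to sampling error, the in-sample cross-covariances then equal an observable matrix times the out-of-sample ones. For fixed numbers of lags and extracted factors, inverting this matrix gives an error of order $\log T/\sqrt T$. The bound is uniform in the number of series, the factor strengths, the eigenvalue gaps and the law of the independent component, and it is optimal up to the logarithm. It yields a consistent rule for selecting factors by their predictive covariance. With Gaussian errors, exogenous controls, a separated eigenvalue and a nondegenerate variance, we also obtain a chi-square test. The correction can be essential: in a Gaussian panel with one strong factor, one extra principal component can fit an unpredictable target almost perfectly and be selected by cross-validation.

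**Keywords:** Factor models, model selection, cross-validation, look-ahead bias, weak factors, feedback.
**JEL classification:** C52, C53, C55.

## 1 Introduction

Following Stock and Watson (2002), a large panel is commonly brought into a predictive regression in two steps. Principal components are extracted from the full sample, and some of them are retained according to how well they fit the target. Ludvigson and Ng (2007) use this approach to argue that macroeconomic and financial factors predict excess returns. Criteria for the second step have been proposed by Bai and Ng (2009), Groen and Kapetanios (2013) and Fosten (2017). Djogbenou (2019) extends the cross-validation and bootstrap rules of Shao (1993, 1996) to such factor-augmented regressions (FAR).

The question behind these criteria is whether a selected factor really predicts the target. The theory in Djogbenou (2019) assumes a known number of strong factors and regression errors that are mean independent of the entire panel. In his application, as in many others, the target is essentially one of the series in the panel. The weights that define the factor at date $t$ then depend on the target at date $t+1$. Splitting the sample after the factors have been extracted does not remove this dependence.

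We determine its effect and undo it. Suppose that the errors of the benchmark forecast are independent, homoscedastic and sub-Gaussian, and that they enter the panel linearly through $p$ leads and lags. The rest of the panel is independent of these errors and otherwise arbitrary. Let $\tilde\gamma_j$ collect the in-sample covariances of the $j$th estimated factor with those leads and lags. Let $\gamma_j$ collect the covariances that the same weights would produce on new data. Our main result is that

$$\tilde\gamma_j\approx\Psi_j\gamma_j,$$

where the $p\times p$ matrix $\Psi_j$ is computed from the panel alone. Its entries are weighted sums of the autocorrelations of the *other* principal components. For fixed $p$ and $j$, the error of $\Psi_j^{-1}\tilde\gamma_j$ is $O_P(\log T/\sqrt T)$.

This comes from a finite-sample bound whose constants do not depend on the panel. Factors may be strong, weak or absent. Eigenvalues may be tied, the independent component may be nonstationary or heavy-tailed, and the number of series is unrestricted. From the bound we derive a selection rule. Under Gaussian errors and further regularity conditions, including a relative eigenvalue gap, we also derive a test.

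The off-diagonal entries of $\Psi_j$ turn the panel's response to past shocks into apparent knowledge of future ones. We show that this can be almost the whole of the in-sample fit. In a Gaussian approximate factor model with one strong factor, the second principal component can be arbitrarily close to next period's unpredictable shock.

Existing inference for FAR relies on recovering latent factors. Bai and Ng (2006) and Gonçalves and Perron (2014) assume strong factors. The regression results of Bai and Ng (2023) and the bias analysis of Jiang, Uematsu, and Yamagata (2025) require signal eigenvalues that grow faster than $\sqrt N$. Jiang, Uematsu, and Yamagata (2023) discuss work that reaches weaker factors under additional assumptions on the errors. With bounded signal eigenvalues, principal components are inconsistent (Onatski, 2012), and superfluous components can be harmful (Barigozzi and Cho, 2020). Our estimand is a property of the estimated factor itself, so it remains meaningful in all these cases.

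Two other lines of work are close to ours. For independent observations, Lee, Zou, and Wright (2010) show that principal component scores shrink out of sample by an estimable scalar; see also Ledoit and Péché (2011) and Green and Romanov (2024). The matrix $\Psi_j^{-1}$ is a time series counterpart of that scalar. Mikusheva and Sølvsten (2023) study least squares with many regressors under feedback. We borrow their model of linear feedback around an arbitrary exogenous component, and their idea of measuring the bias by shifted traces of an observable matrix. The new difficulty is that an eigenvector can be an arbitrarily unstable function of the shocks. Moscovich and Rosset (2022) show that unsupervised preprocessing can bias cross-validation even with independent data.

Section 2 gives the setting. Section 3 contains the results, and Section 4 relates them to the application in Djogbenou (2019). Section 5 concludes, and the proofs are in the Appendix.

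## 2 Settings and Assumptions

The benchmark forecast uses observed regressors only:

$$y_{t+1}=\beta'W_t+\varepsilon_{t+1}.$$

The econometrician also observes a $T\times N$ panel $X=(X_1,\dots,X_T)'$, with $T\ge3$, and asks which of its principal components predict $\varepsilon_{t+1}$.

Let $\ell_1\ge\dots\ge\ell_T\ge0$ be the eigenvalues of $K=XX'$, and let $f_1,\dots,f_T$ be orthonormal eigenvectors. Signs and ties are resolved arbitrarily. The estimated factors and their weights are

$$\tilde F_j=\sqrt Tf_j=X\omega_j,\qquad \omega_j=\sqrt T\,X'f_j/\ell_j,\qquad j=1,\dots,r.$$

Here $r$ is simply the number of components extracted. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm.

**Assumption 1. (linear feedback)**

(a) The $\varepsilon_t$ are independent, with mean zero, variance $\sigma^2>0$ and $\mathrm E\exp\{\varepsilon_t^2/(\tau\sigma)^2\}\le2$.

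(b) For nonrandom vectors $b_k\in\mathbb R^N$ with $\sum_k\|b_k\|^2<\infty$,

$$X_t=\sum_{k\in\mathbb Z}b_k\varepsilon_{t+k}+U_t,\tag{1}$$

where the process $(U_t)$ is independent of the process $(\varepsilon_t)$.

The coefficients with $k\le0$ describe feedback from the target to the panel. Those with $k\ge1$ describe predictability. If the latter vanish, $\varepsilon_{t+1}$ is independent of the history of the panel up to date $t$, as in Sims (1972).

Every jointly stationary Gaussian system with a white noise benchmark error satisfies Assumption 1, as is seen by projecting $X_t$ on all leads and lags of $\varepsilon_t$. Any process independent of that system may then be added to the panel. In asymptotic statements $T\to\infty$ with $\sigma$ and $\tau$ fixed, while $N$, the $b_k$ and the law of $(U_t)$ may change with $T$.

For fixed weights $\omega$, we have $\mathrm E(\omega'X_t\varepsilon_{t+k}\mid U)=\sigma^2\omega'b_k$. We therefore define the out-of-sample and in-sample covariances of factor $j$ by

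$$\gamma_{j,k}=\sigma^2\omega_j'b_k,\qquad \tilde\gamma_{j,k}=\frac1T\sum_{t=1}^T\tilde F_{jt}\varepsilon_{t+k}.$$

On new data with finite second moments, adding $\alpha\,\omega_j'X_t$ to the benchmark changes the mean squared error by $-2\alpha\gamma_{j,1}+\alpha^2\mathrm E(\omega_j'X_t)^2$, with $\omega_j$ held fixed. Thus factor $j$ can improve the benchmark if and only if $\gamma_{j,1}\ne0$.

Choose a window $\mathcal K$ of $p$ consecutive integers containing $1$. Write $\gamma_j=(\gamma_{j,k})_{k\in\mathcal K}$ and $\tilde\gamma_j=(\tilde\gamma_{j,k})_{k\in\mathcal K}$. Let $\varepsilon$ be the vector of the $T+p-1$ errors involved. Let $\hat\varepsilon$ be the corresponding benchmark residuals and $\hat\sigma^2$ their mean square. Let $\Delta$ be the $T\times N$ matrix with rows $\sum_{k\notin\mathcal K}b_k'\varepsilon_{t+k}$, and define the event

$$\mathcal E=\{\ell_r>0,\ \|\Delta\|\le T^{-4}\ell_r/\sqrt{\ell_1}\}.$$

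**Assumption 2. (window and residuals)** $P(\mathcal E)\to1$ and $\|\hat\varepsilon-\varepsilon\|=O_P(1)$.

If the window contains all nonzero $b_k$, then $\mathcal E$ only says that $X$ has rank at least $r$. Geometric decay is also covered. Suppose that $\|b_k\|\le T^C\varrho^{|k|}$ with $\varrho<1$, and that $\sqrt{\ell_1}/\ell_r\le T^C$ with probability tending to one. Since $\mathrm E\|\Delta\|_F^2=T\sigma^2\sum_{k\notin\mathcal K}\|b_k\|^2$, a window with $p=O(\log T)$ suffices. The condition on $\hat\varepsilon$ is the usual property of least squares with a fixed number of regressors.

## 3 Model Selection

### 3.1 Spurious Selection by Cross-validation

Consider the regression of $y_{t+1}$ on the estimated factors in a set $m\subset\{1,\dots,r\}$, with no observed regressors. Let $CV_1(m)$ be its leave-one-out mean squared error. The leave-$d$-out criterion $CV_d(m)$ fits the coefficients on $\kappa=T-d$ randomly chosen dates and computes the mean squared error on the other $d$. It averages the result over $n_{cv}$ independent splits. As in Djogbenou (2019), the factors are extracted once from the full sample.

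**Theorem 1.** *For every $\delta\in(0,1/2)$ there is a stationary Gaussian panel satisfying Assumption 1 with the following properties. It has $N/T\to c\in(0,\infty)$, one strong factor, and cross-sectionally independent ARMA idiosyncratic errors with parameters that do not depend on $T$. The target $y_{t+1}=\varepsilon_{t+1}\sim\mathrm N(0,1)$ is independent of $(X_s,y_s)_{s\le t}$. Nevertheless, if $r=2$, then with probability tending to one:*

*(a) for a suitable sign of $\tilde F_2$, $\ T^{-1}\sum_t(y_{t+1}-\tilde F_{2t})^2\le\delta$;*

*(b) the minimizer of $CV_1$ contains factor 2, and its criterion value is at most $\delta$;*

*(c) the same holds for $CV_d$, provided that $\kappa\to\infty$, $\kappa/T\to0$, $T/(\kappa n_{cv})\to0$ and $\log n_{cv}=o(\kappa)$.*

Both criteria thus report an $R^2$ near one for a factor with $\gamma_{2,1}=0$. This does not contradict Djogbenou (2019), since one series responds to past shocks and one extra component is extracted. It shows that these two departures from his assumptions are enough, and that no vanishing penalty on the in-sample fit can repair the problem.

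### 3.2 From In-sample to Out-of-sample Covariances

For $k\in\mathcal K$, let $S_k$ be the $T\times(T+p-1)$ selection matrix with $S_k\varepsilon=(\varepsilon_{1+k},\dots,\varepsilon_{T+k})'$. Put $S(x)=\sum_kx_kS_k$ for $x\in\mathbb R^p$. When $\Delta=0$, Lemma 6.3 below gives the exact identity

$$(I-K_0/\ell_j)\tilde F_j=\sigma^{-2}S(\gamma_j)\varepsilon+\text{a vector in }\mathcal U,$$

where the matrix $K_0$ and the low-dimensional space $\mathcal U$ are independent of $\varepsilon$. In sample, the shocks in the factor are therefore passed through $(I-K_0/\ell_j)^{-1}$, whenever this inverse exists. That matrix mixes past and future dates.

Its observable counterpart is

$$R_j=\sum_{i>j}w_{ji}f_if_i',\qquad w_{ji}=\Big(1+\frac1T-\frac{\ell_i}{\ell_j}\Big)^{-1}\in[1/2,T].$$

Near ties can let a few directions dominate $R_j$. The following algorithm removes them. It uses a trimming level $L>0$.

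**Algorithm.** For each $j\le r$:

A) Start from $M=I_{T+p-1}$.

B) Compute
$$Q=I_p+\frac1T\big[\operatorname{tr}(S_h'R_j^2S_kM)\big]_{h,k\in\mathcal K},\qquad \Omega=\frac1T\sum_{h,k\in\mathcal K}(Q^{-1})_{hk}\,MS_h'R_j^2S_kM.$$
If $\|\Omega\|\ge1/L$, replace $M$ by $M-zz'$, where $z$ is a leading unit eigenvector of $\Omega$, and repeat this step. Otherwise stop. Denote the final matrix by $M_j$ and the number of removed directions by $\nu_j$.

C) Set
$$\Psi_j=\frac1T\big[\operatorname{tr}(S_h'R_jS_kM_j)\big]_{h,k\in\mathcal K},\qquad \hat\gamma_j=\Psi_j^{-1}\Big(\frac1T\sum_{t=1}^T\tilde F_{jt}\hat\varepsilon_{t+k}\Big)_{k\in\mathcal K}.$$

When nothing is trimmed, $\Psi_j$ is the Toeplitz matrix with entries $\psi_j(|h-k|)$, where

$$\psi_j(l)=\frac1T\sum_{i>j}w_{ji}\,\rho_i(l),\qquad \rho_i(l)=\sum_{t=1}^{T-l}f_{it}f_{i,t+l}.\tag{2}$$

The next theorem is our main result.

**Theorem 2.** *Suppose that Assumption 1 holds. There is a constant $C_0$, depending only on $\tau$, with the following property. Let*

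$$C_0(r+p\log T)\le L\le\frac{T}{C_0\,p^2\log T}.\tag{3}$$

*Then, outside an event of probability at most $e^{-L/C_0}$, the event $\mathcal E$ implies that for all $j\le r$, $\Psi_j\succeq I/4$ and*

$$\|\hat\gamma_j-\gamma_j\|\le C_0\,\sigma\sqrt{\frac{p\,(L+\nu_j)}{T}}+4\sqrt{\frac pT}\,\|\hat\varepsilon-\varepsilon\|.\tag{4}$$

*Moreover, $\nu_j\le3pL\log T$, and $\nu_j=0$ whenever $1-\ell_{j+1}/\ell_j>\sqrt{pL/T}$.*

For fixed $p$ and $r$, take $L$ to be a large multiple of $\log T$. Under Assumptions 1 and 2, the error is then $O_P(\log T/\sqrt T)$ for every sequence of panels. It is $O_P(\sqrt{\log T/T})$ when nothing is trimmed. Under the geometric decay described in Section 2, only the power of the logarithm changes. The theorem does not require $\omega_j$ or $\tilde F_j$ to converge to anything.

The power of $T$ cannot be improved. Take $N=r=1$ and $X_t=b_1\varepsilon_{t+1}+U_t$, with all $U_t$ and $\varepsilon_t$ independent standard normal. The sample laws for $b_1=0$ and $b_1=T^{-1/2}$ have Kullback–Leibler divergence $1/2$, hence total variation distance at most $1/2$. The corresponding values of $|\gamma_{1,1}|$ are $0$ and $T^{-1/2}(1+o_P(1))$. No estimator can have error $o_P(T^{-1/2})$ under both.

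### 3.3 Corrected Rule for Model Selection

We retain the penalty $1/\kappa$ per factor that is implicit in leave-$d$-out cross-validation, but correct the measure of fit:

$$\hat m=\arg\min_{m\subset\{1,\dots,r\}}\Big\{\hat\sigma^2-\sum_{j\in m}\hat\gamma_{j,1}^2+\frac{|m|}{\kappa}\hat\sigma^2\Big\}.$$

**Theorem 3.** *Suppose that Assumptions 1 and 2 and condition (3) hold, and that $\kappa p^2L\log T/T\to0$. With probability tending to one,*

$$\{j\le r:\gamma_{j,1}^2\ge2\sigma^2/\kappa\}\subset\hat m\subset\{j\le r:\gamma_{j,1}^2>\sigma^2/(2\kappa)\}.$$

*In particular, $P(\hat m=\emptyset)\to1$ if $b_1=0$. If $r$ is fixed, $\kappa\gamma_{j,1}^2\xrightarrow{P}\infty$ for $j\in m_0$, and $\kappa\gamma_{j,1}^2\xrightarrow{P}0$ for $j\notin m_0$, then $P(\hat m=m_0)\to1$.*

For fixed $r$ and $p=O(\log T)$, one can take $L=\log^3T$ and $\kappa=T^{3/4}$, whatever the value of $N$. With a suitable window of this size, the rule selects no factor in the panel of Theorem 1.

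We turn to testing. Let $P_W$ be the projection on the observed regressors over the $T+p-1$ dates. Let $v_j$ be the column of $\Psi_j^{-1}$ indexed by $k=1$, and define

$$\hat V_j=\hat\sigma^2\big\|(I-P_W)S(v_j)'f_j\big\|^2+\frac1T\operatorname{tr}\Big[\big(S(v_j)'R_jS(\hat\gamma_j)\big)^2\Big].$$

**Assumption 3. (inference)**

(a) The $\varepsilon_t$ are Gaussian, $p$ and $j$ are fixed, and $b_k=0$ for $k\notin\mathcal K$.

(b) $\hat\varepsilon=(I-P_W)\varepsilon$, the number of observed regressors is fixed, and $(U,W)$ is independent of $\varepsilon$.

(c) For some $g\in(0,1)$, with probability tending to one, $\ell_j>0$, $\min_{i\ne j}|\ell_i/\ell_j-1|\ge g$ and $\hat V_j\ge g\sigma^2$.

**Theorem 4.** *Suppose that Assumptions 1 and 3 hold, and that $L=o(T)$ or step B is omitted. Then*

$$T(\hat\gamma_{j,1}-\gamma_{j,1})^2/\hat V_j\xrightarrow{d}\chi_1^2.$$

Part (c) of Assumption 3 involves only observable quantities. It allows $\ell_j$ to exceed the idiosyncratic eigenvalues by just a constant factor, a case in which $\tilde F_j$ need not estimate any latent factor consistently.

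## 4 Empirical Illustration

The eigenvalues alone bound the size of the correction. Put $w_0=T/(T+1)$. For $l\ge1$ we have $\sum_{i=1}^T\rho_i(l)=0$ and $|\rho_i(l)|\le1$. Also $0\le w_{ji}-w_0\le\ell_i/(\ell_j-\ell_i)$. Hence (2) gives

$$|\psi_j(l)|\le\zeta_j:=\frac1T\Big(j+\sum_{i>j}\frac{\ell_i}{\ell_j-\ell_i}\Big)\quad(l\ge1),\qquad |\psi_j(0)-1|\le\zeta_j+\frac1T.$$

For a strong factor with a separated eigenvalue, $\zeta_j=O_P(1/T)$. With fixed $p$, the correction is then asymptotically negligible and costs nothing to first order.

Djogbenou (2019) uses 219 quarters, and his leave-$d$-out criterion selects the third macroeconomic and the third financial factor. His Table 6 reports the first six variance shares in each panel. Bounding all later eigenvalues by the sixth in the denominators gives

$$\zeta_3^{\rm macro}\le\frac1{219}\Big(3+\frac{5.87}{2.17}+\frac{4.13}{3.91}+\frac{3.25+45.13}{4.79}\Big)\approx0.077,$$

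$$\zeta_3^{\rm fin}\le\frac1{219}\Big(3+\frac{1.72}{1.90}+\frac{1.47}{2.15}+\frac{1.17+16.36}{2.45}\Big)\approx0.054.$$

For these two factors, each lead or lag therefore receives a small weight in (2). The bounds are nevertheless of the same order as $T^{-1/2}\approx0.068$, so they do not exclude an effect on a borderline $t$-ratio. They are upper bounds computed from published figures; we have not re-estimated the regression.

## 5 Conclusion

Under short-memory linear feedback from independent, homoscedastic, sub-Gaussian errors, the in-sample covariances of a principal component with those errors are approximately an observable linear transformation of its out-of-sample covariances. The transformation can be inverted at nearly the parametric rate with no factor model. Ignoring it can make an unpredictable series look almost perfectly predictable, even after cross-validation.

The results cover demeaned panels (see the end of the proof of Theorem 2) for estimation and selection. They do not cover conditional heteroscedasticity of the errors or rescaling by sample standard deviations. They determine which factors can improve the benchmark. Ranking sets of factors by mean squared error would also require the factors' out-of-sample variances, and hence assumptions on the future of $U_t$.

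## 6 Appendix: Proofs of Results in Section 3

Replacing $(\varepsilon_t,b_k)$ by $(\varepsilon_t/\sigma,\sigma b_k)$, we take $\sigma=1$. Except in the proof of Theorem 1, we condition on $U=(U_1,\dots,U_T)'$, and $c,C$ denote positive constants depending only on $\tau$. We write $P_{\mathcal V}$ for the orthogonal projection on a subspace $\mathcal V$. The selection matrices satisfy

$$\|S_k\|=1,\qquad \|S(x)\|\le\sqrt p\,\|x\|,\qquad \|S(x)\|_F=\sqrt T\,\|x\|.$$

We use Theorems 1.1 and 2.1 of Rudelson and Vershynin (2013). For a nonrandom matrix $A$ and $t>0$, each of the following holds with probability at least $1-2e^{-t}$:

$$|\varepsilon'A\varepsilon-\operatorname{tr}A|\le C(\sqrt t\,\|A\|_F+t\|A\|),\qquad \big|\|A\varepsilon\|-\|A\|_F\big|\le C\sqrt t\,\|A\|.\tag{5}$$

Let $B$ and $E$ have columns $b_k$ and $S_k\varepsilon$, $k\in\mathcal K$. Then $Ex=S(x)\varepsilon$ and $X=EB'+U+\Delta$. Let $P_B$ project on the column space of $B$. Let $P$ project on the span of that space and the $r$ leading right singular vectors of $U(I-P_B)$, omitting those with zero singular value. Define

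$$K_0=U(I-P)U',\qquad K_1=X(I-P)X',\qquad \mathcal U=\operatorname{col}(UP),\qquad J=K_0/\|K_0\|,$$

with $J=0$ if $K_0=0$. Given $U$, the objects $P$, $K_0$, $J$ and $\mathcal U$ are nonrandom, and $\dim\mathcal U\le\operatorname{rank}P\le p+r$.

We need three auxiliary results. The first uses a determinant argument in the spirit of the outlier removal of Dunagan and Vempala (2004). The third adapts the resolvent representation of eigenvectors familiar from low-rank perturbation theory (Benaych-Georges and Nadakuditi, 2012). The index $j$ is dropped where no confusion can arise.

**Lemma 6.1.** *The algorithm stops with $\nu\le3pL\log T$, and $\nu=0$ if $1-\ell_{j+1}/\ell_j>\sqrt{pL/T}$. The final $M$ is an orthogonal projection with $\operatorname{rank}(I-M)=\nu$. The matrix $\Psi$ is symmetric, and for all $x\in\mathbb R^p$,*

$$\frac1T\|RS(x)M\|^2\le\frac1L\Big(\|x\|^2+\frac1T\|RS(x)M\|_F^2\Big),\qquad x'\Psi x\ge\frac{T-(j+\nu)p}{2T}\|x\|^2.$$

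**Lemma 6.2.** *Let $A$ be a nonrandom $T\times(T+p-1)$ matrix, let $n\ge1$ be an integer, and let $\mathcal V\subset\mathbb R^T$ be a nonrandom subspace of dimension at most $n$. There is a nonrandom $Y$ with $\operatorname{rank}(A-Y)\le2n$ such that, with probability at least $1-Cpe^{-cn}$, every $\xi\in A\varepsilon+\mathcal V$ satisfies*

$$\|Y\|_F\le2\|\xi\|,\qquad \max_{k\in\mathcal K}|\varepsilon'S_k'\xi-\operatorname{tr}(S_k'Y)|\le C\sqrt n\,\|\xi\|.$$

**Lemma 6.3.** *On $\mathcal E$, the following hold for each $j\le r$.*

*(a) $\|K_0\|^{1/2}\le\ell_{r+1}^{1/2}+\|\Delta\|$, $\ \|K_0\|\le(1+3T^{-4})\ell$, and $\|K_1-K_0\|\le3T^{-4}\ell$.*

*(b) $(I-K_1/\ell)f=T^{-1/2}E\gamma+u+e_0$, where $u=T^{-1/2}UP\omega\in\mathcal U$ and $\|e_0\|\le T^{-4}$.*

*(c) The matrix $\bar R=\{(1+1/T)I-K_1/\ell\}^{-1}$ exists, $\|\bar R\|\le2T$, and $\operatorname{rank}(R-\bar R)\le p+2r$.*

*If $\Delta=0$, then $K_1=K_0$ and $e_0=0$.*

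**Proof of Lemma 6.1.** Each removed vector lies in the range of the current $M$, so $M$ remains an orthogonal projection. At every stage,

$$x'Qx=\|x\|^2+T^{-1}\|RS(x)M\|_F^2,$$

so $I\preceq Q\preceq(1+T^2)I$. For a unit vector $z$ in the range of $M$, put $D_z=T^{-1}[z'S_h'R^2S_kz]_{h,k}\succeq0$. Then $z'\Omega z=\operatorname{tr}(Q^{-1}D_z)$.

Removing $z$ replaces $Q$ by $Q-D_z$. This lowers $\log\det Q$ by at least $\operatorname{tr}(Q^{-1}D_z)\ge1/L$. Hence $\nu\le Lp\log(1+T^2)\le3pL\log T$.

We also have $z'\Omega z\le\operatorname{tr}D_z\le p\|R\|^2/T$ and $\|R\|\le(1-\ell_{j+1}/\ell_j)^{-1}$. This gives the condition for $\nu=0$.

At termination, every unit $z$ in the range of $M$ satisfies

$$T^{-1}\|RS(x)z\|^2=x'D_zx\le\operatorname{tr}(Q^{-1}D_z)\,x'Qx\le x'Qx/L,$$

which is the first inequality.

Finally, $\Psi$ is the Gram matrix of the matrices $T^{-1/2}R^{1/2}S_kM$. With $\Pi=\sum_{i\le j}f_if_i'$, we have $R\succeq(I-\Pi)/2$. Therefore

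$$2T\,x'\Psi x\ge\|(I-\Pi)S(x)M\|_F^2\ge\|S(x)\|_F^2-(j+\nu)\|S(x)\|^2.\qquad\square$$

**Proof of Lemma 6.2.** Write the singular value decomposition $(I-P_{\mathcal V})A=\sum_is_ia_ic_i'$, with the positive $s_i$ in decreasing order. Set $s_n=0$ if the rank is less than $n$. Put

$$Y=\sum_{i>n}s_ia_ic_i',\qquad \bar A=\sum_i\min(s_i,s_n)a_ic_i'.$$

Then $\operatorname{rank}(A-Y)\le2n$ and $\|\bar A\|=s_n\le\|\bar A\|_F/\sqrt n$. Applying (5) with $t=cn$ gives $\|\bar A\varepsilon\|\ge\|\bar A\|_F/2$.

Every $\xi\in A\varepsilon+\mathcal V$ satisfies $\|\xi\|\ge\|(I-P_{\mathcal V})A\varepsilon\|\ge\|\bar A\varepsilon\|$. Consequently,

$$\|Y\|_F\le2\|\xi\|,\qquad \|Y\|\le2\|\xi\|/\sqrt n.$$

Let $\mathcal V_1$ be spanned by $\mathcal V$ and the $a_i$ with $i\le n$. Then $\xi=P_{\mathcal V_1}\xi+Y\varepsilon$, so

$$|\varepsilon'S_k'\xi-\operatorname{tr}(S_k'Y)|\le\|P_{\mathcal V_1}S_k\varepsilon\|\,\|\xi\|+|\varepsilon'S_k'Y\varepsilon-\operatorname{tr}(S_k'Y)|.$$

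By (5) with $t=n$, the first term is at most $C\sqrt n\|\xi\|$ and the second is at most $C(\sqrt n\|Y\|_F+n\|Y\|)$. A union bound over $k$ completes the proof. $\square$

**Proof of Lemma 6.3.** On $\mathcal E$ we have $\|\Delta\|\le T^{-4}\sqrt{\ell_r}$.

(a) The number $\|K_0\|^{1/2}$ is the $(r+1)$th singular value of $U(I-P_B)=(X-\Delta)(I-P_B)$. This gives the first two bounds. Since $U(I-P)=(X-\Delta)(I-P)$,

$$\|K_1-K_0\|\le\|\Delta\|(2\|X\|+\|\Delta\|)\le3T^{-4}\ell_r.$$

(b) We have $K=K_1+XPX'$, $X'f=\ell\omega/\sqrt T$ and $B'P\omega=\gamma$. Thus

$$(I-K_1/\ell)f=T^{-1/2}XP\omega=T^{-1/2}(E\gamma+UP\omega+\Delta P\omega).$$

The bound on $e_0$ follows from $\|\omega\|=\sqrt{T/\ell}$.

(c) Part (a) gives $\|K_1/\ell\|\le1+6T^{-4}$, so $\bar R$ exists and $\|\bar R\|\le2T$. By the definition of $R$, we have $R(\bar R^{-1}-XPX'/\ell)=I-\Pi$. Multiplying on the right by $\bar R$ yields

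$$R-\bar R=RXPX'\bar R/\ell-\Pi\bar R,$$

which has rank at most $p+2r$. $\square$

**Proof of Theorem 1.**

**Part 1: The panel.** Fix $a\in(0,1)$ and a positive integer $c$. Put $n=cT$, $N=n+1$ and $\mu=1+(1-a)^{-2}$. Let $(F_t)$ and $(\varepsilon_t)$ be independent standard Gaussian white noises. Define the stationary processes

$$x_t=ax_{t-1}+\varepsilon_t,\qquad z_t=az_{t-1}+x_t.$$

Independently of these, let $e_1,\dots,e_n$ be independent centered stationary Gaussian series with spectral density

$$(2\pi)^{-1}\{\mu-|1-ae^{\mathrm i\lambda}|^{-2}\}.$$

This density is positive and defines an ARMA(1,1) process. Set

$$X_{it}=F_t+e_{it}\quad(i\le n),\qquad X_{Nt}=\sqrt{c(1-a^2)}\,z_t.$$

Assumption 1 holds with $b_k=0$ for $k\ge1$, and the other $b_k$ decay geometrically.

Let $\Sigma_a$ be the covariance matrix of $(x_1,\dots,x_T)'$. Its spectral density shows that $\Sigma_a\succeq I/4$. The covariance matrix of each $e_i$ is therefore $\Gamma=\mu I-\Sigma_a\preceq(\mu-1/4)I$.

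**Part 2: The second eigenvector.** Let $\bar e=n^{-1}\sum_ie_i$ and $h=\sqrt n(F+\bar e)$. Then $K=hh'+K_e$, where

$$K_e=\sum_i(e_i-\bar e)(e_i-\bar e)'+c(1-a^2)zz'.$$

The sum is Wishart with $n-1$ degrees of freedom and scale $\Gamma$. The singular values of a $T\times(n-1)$ standard Gaussian matrix with $n>T$ lie within $\sqrt T+t$ of $\sqrt{n-1}$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Taking $c\ge2$, with probability tending to one,

$$\|K_e/n-G\|\le\eta:=4\mu/\sqrt c,\qquad G=\Gamma+(1-a^2)zz'/T.$$

Put $\phi=\Sigma_a^{-1}z$. The matrix $\Sigma_a^{-1}$ is tridiagonal with interior rows $(-a,1+a^2,-a)$. Hence, for $1<t<T$,

$$\phi_t=x_t-ax_{t+1}=(1-a^2)x_t-a\varepsilon_{t+1}.$$

With $y=(\varepsilon_2,\dots,\varepsilon_{T+1})'$, the ergodic theorem gives

$$\|\phi\|^2/T\xrightarrow{P}1,\qquad z'\phi/T\xrightarrow{P}(1-a^2)^{-1},\qquad \|y+\phi\|^2/T\xrightarrow{P}2(1-a).$$

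It follows that

$$G\phi=\mu\phi-z+(1-a^2)z(z'\phi/T)=\mu\phi+o_P(\sqrt T).$$

By interlacing, the second eigenvalue of $G$ is at most $\mu-1/4$. Its largest eigenvalue is thus $\mu+o_P(1)$, with unit eigenvector $\varphi=\phi/\sqrt T+o_P(1)$.

Next, $\|K_e\|=O_P(n)$ and $\|\bar e\|=O_P(1)$, so $\|h\|^2=nT(1+o_P(1))$. Therefore $f_1=\pm F/\sqrt T+o_P(1)$ and $f_1'\varphi=o_P(1)$. Testing $K$ against the part of $\varphi$ orthogonal to $f_1$ gives $\ell_2/n\ge\mu-\eta-o_P(1)$.

Interlacing also gives $\ell_2\le\|K_e\|$. From $hh'f_2=(\ell_2I-K_e)f_2$ we obtain $(h'f_2)^2\le\|K_e\|^2/\|h\|^2=o_P(n)$. Hence

$$\mu-2\eta-o_P(1)\le f_2'Gf_2\le\mu-\tfrac14\{1-(f_2'\varphi)^2\}+o_P(1).$$

For a suitable sign, $\|f_2+\varphi\|^2\le16\eta+o_P(1)$. Consequently,

$$T^{-1/2}\|y-\tilde F_2\|\le\sqrt{2(1-a)}+4\sqrt\eta+o_P(1).$$

Let $\epsilon=\delta/300$. Choose $a$ close to one and then $c$ large. The vector $q=y-\tilde F_2$ then satisfies $\|q\|^2\le\epsilon T$ with probability tending to one. This proves (a).

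**Part 3: Cross-validation.** The leverages satisfy $\max_tf_{2t}^2\le\epsilon+o_P(1)$. Hence $CV_1(\{2\})\le\epsilon/(1-2\epsilon)^2<\delta$ with probability tending to one.

With probability tending to one, at least $T/2$ entries of $y$ exceed $1/2$ in absolute value. At most $16\epsilon T$ entries of $q$ exceed $1/4$. Thus $|\tilde F_{2t}|\ge1/4$ for at least $T/4$ dates.

By Hoeffding's (1963) inequality for sampling without replacement, a construction sample $\mathcal I$ contains fewer than $\kappa/8$ of these dates with probability at most $e^{-\kappa/32}$. Since $\log n_{cv}=o(\kappa)$, all construction samples satisfy $\sum_{t\in\mathcal I}\tilde F_{2t}^2\ge\kappa/128$ with probability tending to one. By Cauchy–Schwarz, the fitted coefficient then obeys

$$(\hat\alpha_{\mathcal I}-1)^2\le\frac{128}{\kappa}\sum_{t\in\mathcal I}q_t^2.$$

Given the data, $\kappa^{-1}\sum_{t\in\mathcal I}q_t^2$ has mean at most $\epsilon$ and variance at most $\epsilon^2T/\kappa$. Its average over the splits is therefore at most $\epsilon+o_P(1)$. Each validation sum of squares is at most $2\epsilon T+2T(\hat\alpha_{\mathcal I}-1)^2$. Hence $CV_d(\{2\})\le258\epsilon+o_P(1)$.

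Now take $m\subset\{1\}$. The criterion $CV_1(m)$ is at least the in-sample residual mean square, which tends to one. By Cauchy–Schwarz,

$$\max_{|\mathcal I|=\kappa}\sum_{t\in\mathcal I}(y_{t+1}^2+F_t^2)=O_P(\sqrt{\kappa T})=o_P(T).$$

So, uniformly over validation samples, the second moment matrix of $(y_{t+1},\tilde F_{1t})$ tends to $I_2$. Whatever coefficients are used, $CV_d(m)\ge1-o_P(1)$. This proves (b) and (c). $\square$

**Proof of Theorem 2.** Put $n=\lfloor L/8\rfloor$. If $C_0$ is large, (3) implies that $T$ is large, that $n\ge p+r+1$, and that $(r+\nu)p\le T/2$. Lemma 6.1 then gives the claims about $\nu$ and the bound $\Psi\succeq I/4$.

**Part 1: A good event.** Let $\mathcal G=\{0,T^{-4},2T^{-4},\dots,1\}$. Let $\mathcal N$ be a $T^{-2}$-net of the ball of radius 2 in $\mathbb R^p$, with at most $(5T^2)^p$ points. For $s\in\mathcal G$ define

$$H_s=\{(1+1/T)I-sJ\}^{-1},\qquad \|H_s\|\le T.$$

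Consider the following three events.

(i) $\|E'E/T-I\|\le1/4$ and $\|P_{\mathcal U}E\|^2\le T/4$.

(ii) For all $s\in\mathcal G$ and $x\in\mathcal N$, the conclusion of Lemma 6.2 holds with $A=T^{-1/2}H_sS(x)$ and $\mathcal V=H_s\mathcal U$.

(iii) For all $s\in\mathcal G$ and $x\in\mathcal N$, $\ \|H_sS(x)\varepsilon\|\le\|H_sS(x)\|_F+CT\sqrt{np}$.

Apply (5) with $t=n$ to the entries of $E'E$ and the columns of $P_{\mathcal U}E$. The two quantities in (i) are then at most $Cp\sqrt{n/T}$ and $Cpn$, which suffices by (3). Event (iii) also follows from (5) with $t=n$. The total failure probability is at most

$$Cp^2(T^4+1)(5T^2)^pe^{-cn}\le e^{-L/C_0}.$$

The rest of the proof is deterministic. Assume (i)–(iii) and $\mathcal E$, and fix $j\le r$.

**Part 2: Representation of the factor.** The left side of Lemma 6.3(b) has norm at most one. By (i),

$$\|T^{-1/2}E\gamma+u\|^2\ge T^{-1}\|(I-P_{\mathcal U})E\gamma\|^2\ge\|\gamma\|^2/2.$$

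Hence $\|\gamma\|\le2$. Choose $\bar\gamma\in\mathcal N$ with $\|\gamma-\bar\gamma\|\le T^{-2}$. By Lemma 6.3(a), we can choose $s\in\mathcal G$ with $\|K_1/\ell-sJ\|\le6T^{-4}$. The resolvent identity then gives $\|\bar R-H_s\|\le12T^{-2}$.

Lemma 6.3(b) becomes $H_s^{-1}f=T^{-1/2}E\bar\gamma+u+e$, where

$$e=f/T+(K_1/\ell-sJ)f+e_0+T^{-1/2}E(\gamma-\bar\gamma),\qquad \|e\|\le2/T.$$

Put $A=T^{-1/2}H_sS(\bar\gamma)$ and $\xi=f-H_se$. Then $\xi\in A\varepsilon+H_s\mathcal U$ and $\|\xi\|\le3$. By (ii), there is a matrix $Y$ such that, for all unit $v\in\mathbb R^p$,

$$\operatorname{rank}(A-Y)\le2n,\qquad \|Y\|_F\le6,\qquad |\varepsilon'S(v)'\xi-\operatorname{tr}(S(v)'Y)|\le C\sqrt{np}.\tag{6}$$

**Part 3: Replacing $Y$ by its trimmed counterpart.** Define

$$Z=T^{-1/2}RS(\gamma),\qquad Y_1=Y+T^{-1/2}\bar RS(\gamma)-A.$$

Then

$$\|Y_1-Y\|_F\le\|\bar R-H_s\|\,\|\gamma\|+\|H_s\|\,\|\gamma-\bar\gamma\|\le2/T,$$

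so $\|Y_1\|_F\le7$. By Lemma 6.3(c) and (6),

$$Z-Y_1=T^{-1/2}(R-\bar R)S(\gamma)+(A-Y)$$

has rank at most $4n\le L/2$.

By the Eckart–Young theorem, the squared singular values of $ZM$ beyond the first $4n$ sum to at most $\|Y_1M\|_F^2\le49$. Lemma 6.1 now gives

$$\|ZM\|_F^2\le4n\|ZM\|^2+49\le\tfrac12\big(\|\gamma\|^2+\|ZM\|_F^2\big)+49.$$

Thus $\|ZM\|_F\le11$. The matrix $ZM-Y_1$ therefore has Frobenius norm at most 18 and rank at most $L+\nu$. Its singular values sum to at most $18\sqrt{L+\nu}$, so for unit $v$,

$$|\operatorname{tr}\{S(v)'(ZM-Y_1)\}|\le18\sqrt{p(L+\nu)}.\tag{7}$$

**Part 4: Conclusion.** For unit $v$,

$$\begin{aligned}\sqrt T\,v'(\tilde\gamma-\Psi\gamma)&=\varepsilon'S(v)'f-\operatorname{tr}(S(v)'ZM)\\&=\{\varepsilon'S(v)'\xi-\operatorname{tr}(S(v)'Y)\}+\operatorname{tr}\{S(v)'(Y-Y_1)\}\\&\quad+\operatorname{tr}\{S(v)'(Y_1-ZM)\}+\varepsilon'S(v)'H_se.\end{aligned}$$

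The first and third terms are bounded by (6) and (7), and the second by $2/\sqrt T$.

For the fourth, approximate $v$ by a point of $\mathcal N$. Using (i), (iii) and $\|\bar R-H_s\|\le12T^{-2}$, we get

$$|\varepsilon'S(v)'H_se|\le\frac2T\|H_sS(v)\varepsilon\|\le\frac2T\|\bar RS(v)\|_F+C\sqrt{np}.$$

The matrix $\bar RS(v)-RS(v)M$ has rank at most $2n+\nu$ and operator norm at most $3T\sqrt p$. Since $R^2\preceq TR$, we also have $\|RS(v)M\|_F^2\le T^2\,v'\Psi v$. The fourth term is therefore at most $2\sqrt{v'\Psi v}+C\sqrt{p(L+\nu)}$.

Because $\Psi\succeq I/4$, homogeneity gives, for every $v\in\mathbb R^p$,

$$|v'(\tilde\gamma-\Psi\gamma)|\le C\sqrt{p(L+\nu)/T}\,\sqrt{v'\Psi v}.$$

Take $v=\Psi^{-1}\tilde\gamma-\gamma$. The left side equals $v'\Psi v$, so

$$\|v\|\le2\sqrt{v'\Psi v}\le C\sqrt{p(L+\nu)/T}.$$

Replacing $\varepsilon$ by $\hat\varepsilon$ changes each coordinate of $\tilde\gamma$ by at most $T^{-1/2}\|\hat\varepsilon-\varepsilon\|$. Since $\|\Psi^{-1}\|\le4$, this proves (4).

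If the columns of $X$ are demeaned before extraction, demean $U$ and $\Delta$ as well and add the constant vector to $\mathcal U$. The additional term in $X$ has its columns in $\mathcal U$ and its rows in the span of the $b_k$. It only changes $u$ in Lemma 6.3(b), so the same proof applies. $\square$

**Proof of Theorem 3.** By (4), the bound on $\nu_j$ and Assumption 2,

$$\max_{j\le r}|\hat\gamma_{j,1}-\gamma_{j,1}|=O_P\big(\sqrt{p^2L\log T/T}\big)=o_P(\kappa^{-1/2}).$$

Also $\hat\sigma^2\xrightarrow{P}1$. The criterion includes $j$ if $\hat\gamma_{j,1}^2>\hat\sigma^2/\kappa$ and excludes it under the reverse inequality. All the claims follow. $\square$

**Proof of Theorem 4.** Take $r=j$ in the construction of $P$. Let $\varepsilon^*$ be an independent copy of $\varepsilon$, and put $X^*=E^*B'+U$ with the same $U$. Stars denote quantities computed from $X^*$.

We show that $f$ depends on $\varepsilon$ linearly, apart from a finite-dimensional parameter that can be replaced by its starred copy. We work on the event in Assumption 3(c) for both panels. By Lemma 6.1, nothing is trimmed for large $T$.

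**Part 1: Uniform approximations.** For $s\in[0,1-g]$, let $G_s=(I-sJ)^{-1}=\sum_{i\ge0}s^iJ^i$. For $\theta=(s,x,u)\in[0,1-g]\times\mathbb R^p\times\mathcal U$, put

$$\phi_\theta(\varepsilon)=G_s(T^{-1/2}Ex+u).$$

By Lemma 6.3, $f=\phi_{\theta_0}(\varepsilon)$, where $\theta_0=(s_0,\gamma,u_0)$, $s_0=\|K_0\|/\ell\le1-g$ and $u_0=T^{-1/2}UP\omega$. Likewise $f^*=\phi_{\theta^*}(\varepsilon^*)$, with $\theta^*=(s^*,\gamma^*,u^*)$.

Let the columns of $O$ be an orthonormal basis of $\mathcal U$. Given $U$, every entry of $T^{-1/2}E'J^iE$ and of $O'J^iE$ has variance at most 2. Summing the power series, we obtain, uniformly in $s$ and for each $D_s\in\{I,G_s,G_s^2,\partial_sG_s\}$,

$$E'D_sE=\mathrm E(E'D_sE\mid U)+O_P(\sqrt T),\qquad O'D_sE=O_P(1).\tag{8}$$

For $D_s\in\{I,G_s,G_s^2\}$ it follows that, uniformly in $\theta$,

$$(T^{-1/2}Ex+u)'D_s(T^{-1/2}Ex+u)=(1+o_P(1))\big\{T^{-1}\operatorname{tr}(S(x)'D_sS(x))+u'D_su\big\},\tag{9}$$

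because the expression in braces is at least $\|x\|^2+\|u\|^2$. The same relations hold for $E^*$. In particular, $\theta_0$ and $\theta^*$ lie in a fixed bounded set with probability tending to one.

Define

$$\bar\Psi(s)=T^{-1}[\operatorname{tr}(S_h'G_sS_k)]_{h,k},\qquad \mathcal Z(\theta)=E'\phi_\theta(\varepsilon)-\sqrt T\,\bar\Psi(s)x.$$

We have $I\preceq\bar\Psi(s)\preceq I/g$. The map $\mathcal Z$ is linear in $(x,u)$. By (8), its supremum and its Lipschitz constant on bounded sets are $O_P(1)$.

**Part 2: The eigenvalue is stable.** For $\lambda>\|K_0\|$, put $\Xi(\lambda)=PX'(\lambda I-K_0)^{-1}XP$. Since $K=K_0+XPX'$, Sylvester's law of inertia shows that $\ell\ge\lambda$ if and only if the $j$th largest eigenvalue of $\Xi(\lambda)$ is at least one.

As $XP=EB'+UP$, relation (9) gives $\Xi(\ell^*)\succeq(1-o_P(1))\,\Xi^*(\ell^*)$.

Fix $\epsilon>0$ and suppose that $\lambda:=\ell^*/(1+\epsilon)>\ell$. Then

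$$\Xi(\lambda)\succeq(1+\epsilon)\Xi(\ell^*)\succeq(1+\epsilon)(1-o_P(1))\,\Xi^*(\ell^*).$$

The $j$th eigenvalue of $\Xi^*(\ell^*)$ is at least one. Outside an event of vanishing probability, this forces $\ell\ge\lambda$, a contradiction. By symmetry, $\ell^*/\ell\xrightarrow{P}1$, and so $s_0-s^*=o_P(1)$.

**Part 3: The remaining parameters are stable.** Put $f^\circ=\phi_{\theta^*}(\varepsilon)$. By (9), $\|f^\circ\|=1+o_P(1)$. By construction, $(\ell^*I-K_0)f^\circ=XPX^{*\prime}f^*$. Therefore

$$(K-\ell^*I)f^\circ=Xq,\qquad q=B(E'f^\circ-E^{*\prime}f^*)+PU'(f^\circ-f^*).$$

By (8), $E'f^\circ-E^{*\prime}f^*=\mathcal Z(\theta^*)-\mathcal Z^*(\theta^*)=O_P(1)$ and $O'(f^\circ-f^*)=O_P(T^{-1/2})$. Using (9) with $D_s=I$, and then $\|X(I-P)\|^2=\|K_0\|\le\ell^*$, we obtain uniformly in $w\in\mathbb R^N$

$$\begin{aligned}|w'q|&\le O_P(T^{-1/2})\big(\sqrt T\|B'w\|+\|UPw\|\big)\\&\le O_P(T^{-1/2})\|XPw\|\le O_P(T^{-1/2})\big(\|Xw\|+\sqrt{\ell^*}\|w\|\big).\end{aligned}$$

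Take $w=X'(K+\ell^*I)^{-1}z$ with $\|z\|=1$. The last bracket is then at most 2, so

$$\|(K+\ell^*I)^{-1}(K-\ell^*I)f^\circ\|=O_P(T^{-1/2}).$$

By Part 2 and the gap condition, $|\ell_i-\ell^*|/(\ell_i+\ell^*)\ge g/4$ for all $i\ne j$, with probability tending to one. Hence $f=\iota f^\circ+o_P(1)$ for a sign $\iota$. It follows that

$$T^{-1/2}E(\gamma-\iota\gamma^*)+(u_0-\iota u^*)=G_{s_0}^{-1}f-\iota G_{s^*}^{-1}f^\circ=o_P(1).$$

By (9), $\gamma-\iota\gamma^*$ and $u_0-\iota u^*$ are $o_P(1)$. Consequently,

$$\mathcal Z(\theta_0)=\iota\mathcal Z(\theta^*)+o_P(1).\tag{10}$$

**Part 4: The limit.** By Lemma 6.3(c) and the gap condition, $R-\bar R$ has bounded rank and norm at most $2/g$. Also $\|\bar R-G_{s_0}\|\le1/(g^2T)$. Thus

$$\Psi=\bar\Psi(s_0)+O_P(1/T),\qquad T^{-1/2}\|R-G_{s^*}\|_F=o_P(1).$$

Since $\mathcal Z(\theta_0)$ and $P_W\varepsilon$ are $O_P(1)$, we get $\hat\gamma-\gamma=O_P(T^{-1/2})$. Writing $v=v_j$, we also get

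$$\sqrt T(\hat\gamma_{j,1}-\gamma_{j,1})=v'\mathcal Z(\theta_0)-\varepsilon'P_WS(v)'f+o_P(1).$$

Let $v^*$ be the column of $\bar\Psi(s^*)^{-1}$ indexed by $k=1$, so that $v-v^*=o_P(1)$. Write $S(v^*)'f^\circ=A\varepsilon+a$, where

$$A=T^{-1/2}S(v^*)'G_{s^*}S(\gamma^*),\qquad a=S(v^*)'G_{s^*}u^*.$$

These are functions of $(U,\varepsilon^*)$, with $\|A\|=O_P(T^{-1/2})$ and $\|A\|_F+\|a\|=O_P(1)$. In particular, $P_WA\varepsilon=o_P(1)$. By (10),

$$\sqrt T(\hat\gamma_{j,1}-\gamma_{j,1})=\iota\big\{\varepsilon'A\varepsilon-\operatorname{tr}A+\varepsilon'(I-P_W)a\big\}+o_P(1).$$

Given $(U,W,\varepsilon^*)$, the expression in braces has mean zero and variance

$$V^*=\|A\|_F^2+\|(I-P_W)a\|^2+\operatorname{tr}(A^2).$$

Diagonalizing $(A+A')/2$ writes it as $\sum_i\{\mu_i(\xi_i^2-1)+\alpha_i\xi_i\}$, with independent standard normal $\xi_i$ and $\max_i|\mu_i|=o_P(1)$. The logarithm of its conditional characteristic function is

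$$\sum_i\Big\{-\mathrm it\mu_i-\tfrac12\log(1-2\mathrm it\mu_i)-\frac{t^2\alpha_i^2}{2(1-2\mathrm it\mu_i)}\Big\}=-\frac{t^2V^*}{2}+o_P(1),$$

uniformly for bounded $t$.

It remains to compare $\hat V_j$ with $V^*$. By Chebyshev's inequality,

$$\|(I-P_W)S(v)'f\|^2=\|(I-P_W)(A\varepsilon+a)\|^2+o_P(1)=\|A\|_F^2+\|(I-P_W)a\|^2+o_P(1).$$

Moreover, $\|T^{-1/2}S(v)'RS(\hat\gamma)-\iota A\|_F=o_P(1)$ and $\hat\sigma^2\xrightarrow{P}1$. Hence $\hat V_j=V^*+o_P(1)$, and both are bounded away from zero by Assumption 3(c). Squaring removes the sign $\iota$ and gives the result. $\square$
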